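\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\bf A MULTI-WINDOW APPROACH FOR MINIMAX ESTIMATION OF THE CONDITIONAL TAIL INDEX}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
\noindent{\bf Abstract} $-$ We determine how far the rate of the moving window estimators of Gardes and Girard can be improved. The design is fixed and $p$-dimensional. At the point of interest, the tail index and the slowly varying function have known H\"older exponents $a\le b<\infty$, and the second order term is $O(z^{-\beta})$ with $\beta$ known. The best rate obtainable from the order statistics of one nonrandom window is $n^{-1/(2+p/a+1/\beta)}$. We prove that the minimax rate is $n^{-1/(2+\max(p/a,\,p/b+1/\beta))}$, which is faster by a power of $n$ whenever $b>a$. It is reached by a linear combination of truncated moving window estimators. We also treat a limiting class, $b=\infty$, which contains the Burr and Fr\'echet models with H\"older parameters. Its minimax rate is the regression rate $n^{-a/(2a+p)}$ if $\beta>a/p$, and $n^{-\beta/(2\beta+1)}\exp(\Theta(\sqrt{\log n}))$ otherwise.

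\section{Introduction}

Estimating the tail index $\gamma(t)$ of a Pareto-type variable at a value $t$ of a covariate involves two difficulties. First, few design points are close to $t$. For an $a$-H\"older function of a $p$-dimensional covariate, this alone limits the accuracy to Stone's rate $n^{-1/(2+p/a)}$~\cite{stone}. Second, few observations lie in the tail. For a second order parameter $-\beta$, this alone limits the accuracy to the rate $n^{-1/(2+1/\beta)}$ of Hall and Welsh~\cite{hw}, see also~\cite{drees}.

Gardes and Girard~\cite{gg} deal with both difficulties by keeping the $k$ largest responses in a ball of radius $h$ around $t$. Balancing the standard deviation $k^{-1/2}$ against the two biases $h^a$ and $(k/(nh^p))^{\beta}$ gives the rate
\begin{equation}\label{usual}
n^{-1/(2+p/a+1/\beta)},
\end{equation}
in which the two costs are added. Later nonparametric estimators use kernels~\cite{dgg,ggs}, local Hill estimators~\cite{gs,hz,lp} or splines~\cite{yos}. Some of them exploit more smoothness or correct the leading tail bias, but their rates come from the same kind of balance. The unconditional rate is available when the tail index is constant or parametric, see for instance~\cite{ahmad,ehz,wt}.

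Our starting point is Lemma~1 of~\cite{gg}. It gives one H\"older exponent $a$ to the tail index and another exponent $b$ to the slowly varying function, and only $\min(a,b)$ is used afterwards. We take $b\ge a$, a fixed $p$-dimensional design and known exponents. We show that~(\ref{usual}) cannot be improved with the order statistics of one nonrandom window, whereas the minimax rate is
\begin{equation}\label{new}
\max\left\{n^{-1/(2+p/a)},\ n^{-1/(2+p/b+1/\beta)}\right\}.
\end{equation}
Thus the cost $p/a$ of a rough tail index is not added to the cost $1/\beta$ of the tail. In particular Stone's rate, which Corollary~2 of~\cite{gg} approaches for exact Pareto distributions, can be attained with an unknown slowly varying function.

The upper bound holds in a larger class, where the scale and the second order term may be as rough in the covariate as the tail index. The usual Burr and Fr\'echet models belong to it with $b=\infty$. In this limiting class, the minimax exponent is that of the slower of the two classical rates. When $\beta\le a/p$, there is an additional factor $\exp(\Theta(\sqrt{\log n}))$, for which we prove both an upper and a lower bound. To our knowledge, these rates are new.

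The telescoping form of our estimator is borrowed from sparse grids~\cite{smolyak,gsz} and multilevel Monte Carlo~\cite{giles}. In extreme-value theory, learning the bias from more data than are used for the index is the principle of~\cite{cgp}, where the bias has a parametric form. Here its form is unknown. Moreover, since $\gamma$ is only assumed regular at $t$, a wide window contains an unknown mixture of tail indices, whose effect has to be removed to high order. The lower bounds in~(\ref{new}) adapt the two-point arguments of~\cite{stone,hw}. The factor $\exp(c\sqrt{\log n})$ requires random nuisance parameters at the design points, a device used in~\cite{wbcl} for variance estimation.

The estimators are defined in Section~\ref{defest} and the results are stated in Section~\ref{secmain}. Section~\ref{choice} specifies the windows, Section~\ref{secex} gives examples, and Section~\ref{secproofs} contains the proofs.

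\section{Multi-window estimators of the conditional tail index}
\label{defest}

Let $(E,d)$ be a metric space, let $t\in E$, and let $B(t,h)$ be the closed ball with center $t$ and radius $h$. All assumptions are local, so we take $E=B(t,1)$. We observe independent positive variables $Y_1,\dots,Y_n$ at distinct nonrandom points $x_1,\dots,x_n$, which may depend on $n$. The distribution function of $Y_i$ is $F(.,x_i)$, where
\[
U(z,x)=\inf\{y:F(y,x)\ge 1-1/z\}=z^{\gamma(x)}\ell(z,x),\qquad z>1,
\]
with $\gamma(x)>0$ and $\ell(.,x)$ slowly varying.

Let $m=m(h)$ be the number of design points in $B(t,h)$, and let $Z_{1,m}\le\dots\le Z_{m,m}$ be the corresponding ordered responses. The estimator of~\cite{gg} with weight function $W$ is
\[
\hat\gamma(h,k)=\sum_{i=1}^k i\log\left(\frac{Z_{m-i+1,m}}{Z_{m-i,m}}\right)W(i/k)\Bigg/\sum_{i=1}^kW(i/k).
\]
We index it by a \emph{level} $l$ rather than by $k$, and truncate it using a known upper bound $\gamma_+$ on $\gamma(t)$:
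\[
T_h(l)=\min\left\{\hat\gamma\big(h,\lfloor m(h)e^{-l}\rfloor\big),\,2\gamma_+\right\}.
\]
The difference of order $J$ and lag $D$ of a function $f$ is denoted by
\[
\nabla_D^Jf(l)=\sum_{j=0}^J(-1)^j\binom Jj f(l-jD).
\]
Fix integers $l_0<l_1$. For each integer $l\in[l_0,l_1]$ choose a radius $h_l$. For $l>l_0$, also choose positive integers $J_l$ and $D_l$ with $l-J_lD_l\ge l_0$. The equations
\begin{equation}\label{rec}
G(l_0)=T_{h_{l_0}}(l_0),\qquad \nabla_{D_l}^{J_l}G(l)=\big(\nabla_{D_l}^{J_l}T_{h_l}\big)(l),\quad l_0<l\le l_1,
\end{equation}
determine $G(l_0),\dots,G(l_1)$ successively. Each right-hand side uses the single window $B(t,h_l)$. Our estimator of $\gamma(t)$ is $G(l_1)$, a linear combination of the $T_h(l)$ with nonrandom coefficients. If $J_l=D_l=1$ for all $l$, it reduces to
\begin{equation}\label{tele}
T_{h_{l_0}}(l_0)+\sum_{l=l_0+1}^{l_1}\big(T_{h_l}(l)-T_{h_l}(l-1)\big).
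\end{equation}
The first term uses a narrow window and non-extreme observations. The other terms remove its bias level by level, using wider windows as the observations become rarer.

\section{Main results}
\label{secmain}

We fix exponents $0<a<\infty$, $a\le b\le\infty$ and $\beta>0$, and constants $0<\gamma_-<\gamma_+$, $A>0$ and $z_0\ge1$. By convention, $d^\infty=0$ for all $d\in[0,1]$.

\paragraph{Assumptions on the conditional distribution.}
The class $\cF(a,b,\beta)$ consists of the models for which one can write $\log\ell(z,x)=\kappa(x)+R(z,x)$ so that, for all $z>z_0$ and $x\in E$, with $d=d(x,t)$:
\begin{itemize}
\item[{\bf(A.1)}] $\gamma_-\le\gamma(t)\le\gamma_+$, $\ |\gamma(x)-\gamma(t)|\le Ad^a$ and $|\kappa(x)-\kappa(t)|\le Ad^a$.
\item[{\bf(A.2)}] $|R(z,t)|\le Az^{-\beta}$.
\item[{\bf(A.3)}] $|R(z,x)-R(z,t)|\le Ad^b+Ad^a(1+\log z)z^{-\beta}$.
\end{itemize}
The subclass $\cF_0(a,b,\beta)$ is obtained by taking $\kappa$ constant and deleting the last term of {\bf(A.3)}. Its regularity conditions are then
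\[
|\gamma(x)-\gamma(t)|\le Ad^a,\qquad \sup_{z>z_0}\left|\log\frac{\ell(z,x)}{\ell(z,t)}\right|\le Ad^b .
\]
Near $t$, and up to the constants, these are the hypotheses of~\cite[Lemma~1]{gg} with $(\alpha_\gamma,\alpha_\ell)=(a,b)$, except that we do not require the exponents to be at most one. Condition {\bf(A.2)} is the usual uniform version of the second order condition. It holds for some $A$ and $z_0$ under the second order condition of~\cite{gg} if the bias function is $O(z^{-\beta})$. No smoothness in $z$ is assumed.

\paragraph{Assumption on the weights.}
\begin{itemize}
\item[{\bf(B)}] $W$ is a nonnegative $C^2$ function on $\R$, vanishing outside $[1/e,1]$, with $\int W=1$.
\end{itemize}

\paragraph{Assumption on the design.}
\begin{itemize}
\item[{\bf(C)}] There exist $p>0$ and $c_D\ge1$ such that $c_D^{-1}nh^p\le m(h)\le c_Dnh^p$ whenever $h\le1$ and $nh^p\ge c_D$.
\end{itemize}
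This holds for a regular grid around $t$ in $\R^p$.

In the sequel, $c$ and $C$ denote positive constants which depend only on the fixed quantities above and on $W$, and which may change from line to line. We write $u_n\asymp v_n$ if $cv_n\le u_n\le Cv_n$ for all large $n$. The first result splits the bias of a moving window estimator into two parts. One is the same for all windows, and the other is a very smooth function of the level.

\begin{Theo}\label{thexp}
Suppose {\bf(B)} holds. There exist $c_0>0$ and positive integers $l_0$, $k_0$ with the following property. For every model in $\cF(a,b,\beta)$ and every design, there are nonrandom functions $B$ and $P_h$ such that
\[
\E\big|T_h(l)-\gamma(t)-B(l)-P_h(l)\big|\le C\big(k^{-1/2}+h^b+h^a\,l\,e^{-\beta l}\big)
\]
whenever $l\ge l_0$, $h^al\le c_0$ and $k=\lfloor m(h)e^{-l}\rfloor\ge k_0$. The function $B$ does not depend on $h$, and
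\[
|B(l)|\le Ce^{-\beta l},\qquad \sup_{s\in\R}|P_h^{(j)}(s)|\le j!\,(Ch^a)^{j+1}\quad\mbox{for all } j\ge0 .
\]
\end{Theo}

For a class $\cG$ of models, the minimax risk is
\[
\cR_n(\cG)=\inf_{\hat\gamma}\sup_{\cG}\E|\hat\gamma-\gamma(t)|,
\]
the infimum being over all estimators. Let $\cR_n^{\rm one}(\cG)$ be the same infimum restricted to functions of the order statistics of one ball $B(t,h_n)$, with any nonrandom radius $h_n$. This covers the estimators of~\cite{gg} with nonrandom radius, even if $k$ and the weights are selected from these order statistics.

\begin{Theo}\label{thone}
Suppose {\bf(C)} holds and $a\le b\le\infty$. For $\cG=\cF_0(a,b,\beta)$ and for $\cG=\cF(a,b,\beta)$,
\[
\cR_n^{\rm one}(\cG)\asymp n^{-1/(2+p/a+1/\beta)} .
\]
\end{Theo}

A single window therefore gains nothing from $b$. The next result gives what can be gained with several.

\begin{Theo}\label{thfin}
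Suppose {\bf(C)} holds and $a\le b<\infty$. For $\cG=\cF_0(a,b,\beta)$ and for $\cG=\cF(a,b,\beta)$,
\[
\cR_n(\cG)\asymp n^{-1/(2+M)},\qquad M=\max\left(\frac pa,\ \frac pb+\frac1\beta\right).
\]
\end{Theo}

Setting $b=\infty$ in this formula gives the right exponent, but not always the right order.

\begin{Theo}\label{thinf}
Suppose {\bf(C)} holds and let $\cG=\cF(a,\infty,\beta)$.
\begin{itemize}
\item[(i)] If $\beta>a/p$, then $\cR_n(\cG)\asymp n^{-a/(2a+p)}$.
\item[(ii)] If $\beta\le a/p$, then, for all large $n$,
\[
n^{-\beta/(2\beta+1)}e^{c\sqrt{\log n}}\le\cR_n(\cG)\le n^{-\beta/(2\beta+1)}e^{C\sqrt{\log n}} .
\]
\end{itemize}
\end{Theo}

For $b>a$, the upper bounds of Theorems~\ref{thfin} and~\ref{thinf} are reached by~(\ref{rec}), with any weight function satisfying {\bf(B)}. We do not identify the best constants in (ii). An immediate consequence of the two theorems is the exact range in which an unknown slowly varying function costs nothing in rate.

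\begin{Coro}
Under {\bf(C)}, the rate $n^{-a/(2a+p)}$ is attainable over $\cF(a,b,\beta)$ if and only if either $b<\infty$ and $p/b+1/\beta\le p/a$, or $b=\infty$ and $\beta>a/p$.
\end{Coro}

\section{Discussion on the choice of the windows}
\label{choice}

By Theorem~\ref{thexp}, a difference of order $J$ reduces $P_h$ to a term of order $h^{a(J+1)}$, up to factors depending on $J$ and on the lag. Hence $G(l)$ estimates $\gamma(t)+B(l)$, which is close to $\gamma(t)$ at the last level. The remainder $h^ale^{-\beta l}$ allows $h^a$ to grow almost like $e^{\beta l}$. In both choices below, $l_0$ is the constant of Theorem~\ref{thexp}.

\subsection{The case $a<b<\infty$}
\label{tunefin}

Let $r=n^{-1/(2+M)}$, $L=\log(1/r)$, $\mu=\beta a/(2b)$ and $b'=\min(b,2a)$. Take
\[
l_1=\lfloor L/\beta\rfloor,\qquad l^*=\lfloor(1-a/b')L/\beta\rfloor,\qquad h_l^a=\min\big(re^{(\beta-\mu)l},\,r^{a/b}\big).
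\]
For $l\le l^*$, take $J_l=D_l=1$, as in~(\ref{tele}). For $l>l^*$, take
\[
J_l=J=\lfloor b/a\rfloor,\qquad D_l=D=\lfloor\mu l^*/(2\beta J)\rfloor .
\]
The lag is of order $\log n$, so the last level is reached in a bounded number of extrapolations. This is why no logarithm appears in Theorem~\ref{thfin}.

\subsection{The case $b=\infty$}
\label{tuneinf}

If $\beta>a/p$, use the previous choice with any finite $b$ such that $p/b+1/\beta\le p/a$. If $\beta\le a/p$, let $r=n^{-\beta/(2\beta+1)}$ and $L=\log(1/r)$, and let $w$ be the power of two in $[\sqrt L,2\sqrt L)$. Take
\[
l_1=\lfloor(L-w)/\beta\rfloor,\qquad v_l=L-\beta l,\qquad h_l^a=e^{-v_l}.
\]
If $v_l\ge L/2$, take $J_l=D_l=1$. Otherwise, say that $l$ belongs to \emph{stage} $i\ge0$ if $2^iw\le v_l<2^{i+1}w$, and take
\[
J_l=2w/2^i,\qquad D_l=2^i .
\]

Both choices require the exponents and the constants of the class to be known. They are designed to reach the rates; adaptation and finite sample tuning are not studied here.

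\section{Illustration on classical models}
\label{secex}

Assume that $\gamma$ and $\kappa$ satisfy {\bf(A.1)}, and take $z_0=2$. The following models belong to $\cF(a,\infty,\beta)$, after enlarging $A$ if necessary.

\paragraph{Power models.} Let $Y=e^{\kappa(x)}Y_0^{\gamma(x)}$, where the unknown tail quantile function of $Y_0$ is $z\exp(R_0(z))$ with $R_0(z)=O(z^{-\beta})$. Then $R(z,x)=\gamma(x)R_0(z)$, and {\bf(A.2)} and {\bf(A.3)} are clear. The Fr\'echet model is a particular case, with $\beta=1$.

\paragraph{Burr models.} Here $R(z,x)=-(\gamma(x)/\rho(x))\log(1-z^{\rho(x)})$. Suppose that $\rho\le-\beta$ and that $\rho$ is $a$-H\"older at $t$. The partial derivatives of this expression in $\gamma$ and $\rho$ are $O((1+\log z)z^{-\beta})$, which gives {\bf(A.3)}.

\medskip
Some rates over $\cF(a,b,\beta)$ are listed below. The first line also holds for $\cF_0$, and lies within the range of exponents of~\cite[Lemma~1]{gg}.
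\[
\begin{array}{c|c|c}
(p,a,b,\beta)&\mbox{one window}&\mbox{minimax}\\ \hline
(1,1/2,1,1)&n^{-1/5}&n^{-1/4}\\
(2,1,\infty,1)&n^{-1/5}&n^{-1/4}\\
(1,1,\infty,1)&n^{-1/4}&n^{-1/3}\exp(\Theta(\sqrt{\log n}))
\end{array}
\]

\section{Proofs}
\label{secproofs}

We write $q_x(s)=\log U(e^s,x)$, so that $\log Y_i$ is distributed as $q_{x_i}(V)$ with $V$ standard exponential. Replacing $Y$ by a positive power of $Y$ multiplies $\gamma_-$, $\gamma_+$ and $A$ by the same constant. In the lower bounds, we may thus assume $\gamma_-<1<\gamma_+$.

Let $\cH^2(f,g)=\int(\sqrt f-\sqrt g)^2$. We use Le Cam's method~\cite[Chapter~2]{tsy} in the following form. Consider two priors on a class, under each of which $\gamma(t)$ is constant, the two values differing by at least $\delta$. Suppose that under prior $j\in\{0,1\}$ the observations are independent, with marginal densities $f_{j,i}$. Then
\begin{equation}\label{lecam}
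\sum_i\cH^2(f_{0,i},f_{1,i})\le 1/4\quad\Longrightarrow\quad\mbox{every estimator has maximal risk at least }\delta/4 .
\end{equation}
Indeed, the total variation distance between the two sample distributions is then at most $1/2$.

\subsection{Preliminary results}

The first lemma shows that the log-quantile function of a mixture of Pareto distributions with close indices is analytic in a wide strip.

\begin{Lem}\label{lemQ}
Let $\gamma,\gamma_1,\dots,\gamma_m>0$, $\kappa_1,\dots,\kappa_m\in\R$ and $0<\varepsilon\le1/(4\gamma)$, with $|1/\gamma_i-1/\gamma|\le\varepsilon$ for all $i$. Let $Q$ be the inverse of the increasing bijection of $\R$
\[
H(y)=-\log\Big(\frac1m\sum_{i=1}^me^{-(y-\kappa_i)/\gamma_i}\Big).
\]
Then $|(Q'-\gamma)^{(j)}|\le4\gamma^2\varepsilon\,j!\,(2\gamma\varepsilon)^j$ on $\R$, for all $j\ge0$.
\end{Lem}

\noindent{\bf Proof} $-$ Write $H(y)=y/\gamma-\chi(y)$, where
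\[
\chi(y)=\log\Big(\frac1m\sum_ie^{\kappa_i/\gamma_i}e^{-(1/\gamma_i-1/\gamma)y}\Big).
\]
In the strip $|\mathrm{Im}\,y|\le1/\varepsilon$, each term of the sum has an argument in $[-1,1]$, so its real part is at least half its modulus. Hence $\chi$ is analytic there, with $|\mathrm{Im}\,\chi|\le1$ and $|\chi'|\le2\varepsilon$. If $|\mathrm{Im}\,s|\le1/(2\gamma\varepsilon)$, the map $y\mapsto\gamma(s+\chi(y))$ sends this strip into itself and is $1/2$-Lipschitz. Its fixed point is an analytic extension of $Q(s)$. Since $Q'=\gamma/(1-\gamma\chi'(Q))$, we have $|Q'-\gamma|\le4\gamma^2\varepsilon$, and Cauchy's inequality gives the result.\CQFD

The second lemma controls the propagation of errors in~(\ref{rec}).

\begin{Lem}\label{lemP}
Let $X_j$, $-J<j\le N$, be random variables such that $\E|X_j|\le\tau$ for $j\le0$ and $\E|\nabla_1^JX_j|\le\tau$ for $j\ge1$. Then $\E|X_j|\le(2e(1+N/J))^J\tau$ for all $j$.
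\end{Lem}

\noindent{\bf Proof} $-$ Let $u_{j,i}=\E|\nabla_1^{J-i}X_j|$. For $j\ge1$ and $1\le i\le J$, we have $u_{j,0}\le\tau$, $u_{0,i}\le2^J\tau$ and $u_{j,i}\le u_{j-1,i}+u_{j,i-1}$. Pascal's rule gives $u_{j,i}\le\binom{j+i}{i}2^J\tau$. Take $i=J$ and use $\binom{N+J}J\le(e(1+N/J))^J$.\CQFD

The third lemma provides two alternatives to the \emph{reference model} $q_x(s)=s$.

\begin{Lem}\label{lemM}
Let $a\le b\le\infty$, let $\delta>0$ be small enough, and write $d=d(x,t)$. Define $S$ by $\delta e^{\beta S}=A\beta$. The models
\[
{\rm(I)}\quad q_x(s)=\big(1+(\delta-Ad^a)_+\big)s,\qquad\qquad {\rm(II)}\quad q_x(s)=s+\delta\big(s-S-Ad^b/\delta\big)_+
\]
belong to $\cF_0(a,b,\beta)$ and have $\gamma(t)=1+\delta$. Their squared Hellinger distances to the reference model at $x$ are at most $\delta^2\,\Ind\{Ad^a<\delta\}$ and $C\delta^{2+1/\beta}\exp(-Ad^b/\delta)$, respectively.
\end{Lem}

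\noindent{\bf Proof} $-$ Between exponential distributions with means $1$ and $1+u$, $u\ge0$, one has $\cH^2=2(\sqrt{1+u}-1)^2/(2+u)\le u^2$. This settles (I), where $\ell=1$. In (II), $\gamma(x)=1+\delta$ for all $x$. Take $\kappa=-\delta S$, so that $R(e^s,x)=\delta S-\delta\min(s,S+Ad^b/\delta)$. Then $|R(z,x)-R(z,t)|\le Ad^b$ and
\[
0\le R(e^s,t)=\delta(S-s)_+\le\delta e^{\beta(S-s)}/\beta=Ae^{-\beta s}.
\]
The density of $\log Y$ is standard exponential up to $S+Ad^b/\delta$, and the excess over this point is exponential with mean $1+\delta$. Hence $\cH^2\le\delta^2\exp(-S-Ad^b/\delta)$.\CQFD

The last two lemmas serve for the lower bound of Theorem~\ref{thinf}(ii). The first approximates a smooth step by a polynomial on the whole line; its proof uses a generating function of Meixner--Pollaczek type. Let $\Phi_v$ be the distribution function of ${\cal N}(0,v)$.

\begin{Lem}\label{lemA}
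For all $\omega>0$ and $A'>0$, there exists $A''>0$ such that, for every $v\ge1$, some real polynomial $\Pi_v$ of degree less than $A''v$ satisfies
\[
|\Pi_v(y)-\Phi_v(y)|+|\Pi_v'(y)-\Phi_v'(y)|\le e^{-A'v+\omega|y|},\qquad y\in\R .
\]
\end{Lem}

\noindent{\bf Proof} $-$ The function $\chi(\zeta)=(4\omega/\pi)\arctan\zeta$ maps the unit disc into the strip $|\mathrm{Re}\,\chi|<\omega$, and $\chi(0)=0$. Thus $e^{y\chi(\zeta)}=\sum_jp_j(y)\zeta^j$, where $p_j$ is a polynomial of degree at most $j$, and $|p_j(y)|\le e^{\omega|y|}$ by Cauchy's inequality. For real $\xi$, we have $\chi(\zeta_\xi)=\mathrm{i}\xi$ with $\zeta_\xi=\mathrm{i}\tanh(\pi\xi/(4\omega))$. In
\[
\Phi_v'(y)=\frac1{2\pi}\int_\R e^{-v\xi^2/2}e^{\mathrm{i}\xi y}\,d\xi,
\]
discard $|\xi|>\Xi$, replace $e^{\mathrm{i}\xi y}$ by $\sum_{j<N}p_j(y)\zeta_\xi^j$ and take the real part. This gives a polynomial of degree less than $N$, with error at most
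\[
\big(e^{-v\Xi^2/2}+\vartheta^N/(1-\vartheta)\big)e^{\omega|y|},\qquad\vartheta=\tanh(\pi\Xi/(4\omega))<1 .
\]
Choose $\Xi$ large, and then $N=\lceil C v\rceil$ with $C$ large, both constants being independent of $v$. The bracket is then at most $e^{-A'v}/(1+1/\omega)$. The primitive of this polynomial which equals $1/2$ at zero has the required property.\CQFD

The second shows that, after a small random change of scale, a polynomial perturbation of the exponential distribution is almost a mixture of exponential distributions. For functions $f$ and $\nu$, let $(\nu\star f)(y)=\int\theta f(\theta y)\nu(\theta)d\theta$, and let $f_0(y)=e^{-y}$, $y>0$.

\begin{Lem}\label{lemN}
Let $0<\varepsilon\le1/2$, $J\ge2$, and let $\Pi$ be a real polynomial of degree at most $J$ with $\Pi(0)=0$. Put $f_\Pi(y)=-\frac{d}{dy}\{e^{-y}(1+\Pi(y))\}$, and let
\[
\varrho\ge e^2(8eJ^3/\varepsilon)^J\sup_{[0,1]}|\Pi| .
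\]
There exist probability densities $\nu_0$ and $\nu_1$ on $[1-\varepsilon,1+\varepsilon]$ such that
\[
\int_0^\infty|\nu_1\star f_\Pi-\nu_0\star f_0|\le2(J^2+1)(2^J\varrho)^J .
\]
\end{Lem}

\noindent{\bf Proof} $-$ Write $\Pi(y)=\sum_{j=1}^Jc_jy^j$. Lagrange interpolation at the points $i/J$ gives
\[
\sum_j|c_j|\le\sum_{i=0}^J\frac{(2J)^J}{i!(J-i)!}\,\sup_{[0,1]}|\Pi|\le(4e)^J\sup_{[0,1]}|\Pi| .
\]
Let $N=J^2$, $\tau=(\theta-1)/\varepsilon$, and $\nu_1(\theta)=c_\nu(1-\tau^2)^N$ for $|\tau|\le1$. Since $1-\tau^2\ge1-|\tau|$, the normalizing constant satisfies $2\varepsilon c_\nu\le N+1$. Define
\[
\nu=\nu_1+\sum_{j=1}^Jc_j\,(\theta^j\nu_1)^{(j)} .
\]
Integrating by parts, $\int e^{-\theta y}(1+\Pi(\theta y))\nu_1(\theta)d\theta=\int e^{-\theta y}\nu(\theta)d\theta$. It follows that $\int\nu=1$ and $\nu_1\star f_\Pi=\nu\star f_0$.

It remains to bound the negative part $\nu_-$. On the complex circle with center $\theta$ and radius $\varepsilon(1-|\tau|)/N$, the polynomial $\theta^j\nu_1$ is bounded by $2^j(1+1/N)^{2N}\nu_1(\theta)$. By Cauchy's inequality,
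\[
|(\theta^j\nu_1)^{(j)}|\le e^2j!\left(\frac{2N}{\varepsilon(1-|\tau|)}\right)^j\nu_1,\qquad\mbox{hence}\qquad|\nu-\nu_1|\le\varrho(1-|\tau|)^{-J}\nu_1 .
\]
Thus $\nu<0$ implies $(1-|\tau|)^J<\varrho$, and then $\nu_-\le\varrho c_\nu2^N(1-|\tau|)^{J(J-1)}\le c_\nu2^N\varrho^J$. Consequently $\int\nu_-\le(N+1)(2^J\varrho)^J$. The density $\nu_0=\nu_+/\int\nu_+$ satisfies $\int|\nu_0-\nu|\le2\int\nu_-$, which proves the lemma.\CQFD

\subsection{Proofs of main results}

\noindent{\bf Proof of Theorem~\ref{thexp}} $-$ Write $\gamma=\gamma(t)$ and $K(u)=uW(u)$, and number the design points of the window from $1$ to $m$. By scale invariance, assume $\kappa(t)=0$.

\medskip\noindent{\it Step 1: localization.} Take $l_0>3+\log z_0$. For $v\in I=[-3,4]$,
\[
q_{x_i}(l+v)-\gamma l=\gamma v+\xi_i(v)+\eta_i(v)+\zeta_i(v),
\]
where
\begin{gather*}
\xi_i(v)=(\gamma(x_i)-\gamma)(l+v)+\kappa(x_i),\qquad\eta_i(v)=R(e^{l+v},t),\\
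\zeta_i(v)=R(e^{l+v},x_i)-R(e^{l+v},t).
\end{gather*}
For a family $u=(u_i)$ of measurable functions on $I$, extended by zero outside $I$, let $\|u\|=\max_i\sup|u_i|$. By {\bf(A.1)}--{\bf(A.3)},
\begin{equation}\label{sizes}
\|\xi\|\le Ch^al,\qquad\|\eta\|\le Ce^{-\beta l},\qquad\|\zeta\|\le C(h^b+h^ale^{-\beta l}).
\end{equation}
Choose $l_0$ large and $c_0$ small, so that the sum of these three norms is at most $\gamma/2$. For $\|u\|\le\gamma/2$ and $y\in\cY=[-2\gamma,3\gamma]$, define
\[
g_u(y)=\frac1m\sum_{i=1}^m\int_\R\Ind\{\gamma v+u_i(v)>y\}e^{-v}dv,\qquad\Gamma(u)=\int_\cY K(g_u(y))dy .
\]
Then $g_0(y)=e^{-y/\gamma}$, $\Gamma(0)=\gamma$ and $|\log(g_u/g_0)|\le\|u\|/\gamma$. In particular,
\begin{equation}\label{ends}
g_u(-2\gamma)\ge e^{3/2},\qquad g_u(3\gamma)\le e^{-5/2}.
\end{equation}
We also have, using Fubini's theorem for the second inequality,
\begin{equation}\label{norms}
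\sup_\cY|g_u-g_0|\le C\|u\|,\qquad\int_\cY|g_u-g_{u'}|\le e^3\|u-u'\| .
\end{equation}
Hence $|\Gamma(u)-\Gamma(u')|\le C\|u-u'\|$.

\medskip\noindent{\it Step 2: stochastic error.} Let $N(y)$ be the number of $i\le m$ with $\log Y_i>\gamma l+y$. It equals $i$ on an interval of length $\log(Z_{m-i+1,m}/Z_{m-i,m})$. Therefore
\[
\hat\gamma(h,k)=\int_\R K(N(y)/k)dy\Bigg/\frac1k\sum_{i=1}^kW(i/k),
\]
and the denominator is $1+O(1/k)$. Let $g=g_{\xi+\eta+\zeta}$. Since $q_{x_i}$ is nondecreasing, $q_{x_i}(l+v)-\gamma l$ lies below $\cY$ for $v<-3$ and above $\cY$ for $v>4$. It follows that $\E N(y)=me^{-l}g(y)$ on $\cY$. As ${\rm Var}\,N(y)\le\E N(y)$,
\[
\sup_{y\in\cY}\E\big(N(y)/k-g(y)\big)^2\le C/k .
\]
By~(\ref{ends}) and Chebyshev's inequality, the event $\Omega=\{N(-2\gamma)\ge k,\ N(3\gamma)\le k/e\}$ has probability at least $1-C/k$. On $\Omega$, $K(N(y)/k)$ vanishes outside $\cY$. Since $K$ is Lipschitz, we obtain, for $k_0$ large enough,
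\begin{equation}\label{stoch}
\E\big[|\hat\gamma(h,k)-\Gamma(\xi+\eta+\zeta)|\,\Ind_\Omega\big]\le Ck^{-1/2}.
\end{equation}

\medskip\noindent{\it Step 3: additivity.} We show that
\begin{equation}\label{add}
|\Gamma(\xi+\eta)-\Gamma(\xi)-\Gamma(\eta)+\Gamma(0)|\le C\|\xi\|\|\eta\| .
\end{equation}
Let $\Delta=g_{\xi+\eta}-g_\xi-g_\eta+g_0$. Since $K''$ is bounded, the first part of~(\ref{norms}) gives, on $\cY$,
\begin{align*}
|K(g_\xi+g_\eta-g_0)-K(g_\xi)-K(g_\eta)+K(g_0)|&\le C\|\xi\|\|\eta\|,\\
|K(g_{\xi+\eta})-K(g_\xi+g_\eta-g_0)-K'(g_0)\Delta|&\le C(\|\xi\|+\|\eta\|)|\Delta| .
\end{align*}
Pairing the four terms of $\Delta$ in two ways, the second part of~(\ref{norms}) gives $\int_\cY|\Delta|\le C\min(\|\xi\|,\|\eta\|)$. Both right-hand sides thus have integral at most $C\|\xi\|\|\eta\|$.

It remains to bound $\int_\cY K'(g_0)\Delta$. Let $\Psi(y)=\int_{-\infty}^yK'(e^{-s/\gamma})ds$. The integrand vanishes outside $[0,\gamma]$, and $\Psi''$ is bounded. By Fubini's theorem,
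\[
\int_\cY K'(g_0)\Delta=\frac1m\sum_i\int_I\big\{\Psi(\gamma v+\xi_i+\eta_i)-\Psi(\gamma v+\xi_i)-\Psi(\gamma v+\eta_i)+\Psi(\gamma v)\big\}e^{-v}dv .
\]
The expression in braces is bounded by $C\|\xi\|\|\eta\|$, which proves~(\ref{add}).

\medskip\noindent{\it Step 4: the two bias terms.} Put $B(l)=\Gamma(\eta)-\gamma$. It does not depend on $h$, because $\eta_i$ does not depend on $i$, and $|B(l)|\le C\|\eta\|\le Ce^{-\beta l}$.

Next, for $c_0$ small, Lemma~\ref{lemQ} applies with $\gamma_i=\gamma(x_i)$, $\kappa_i=\kappa(x_i)$ and $\varepsilon=Ch^a$. The function $\gamma v+\xi_i(v)$ is affine and increasing on $I$, where it crosses every $y\in\cY$. Hence $g_\xi(y)=\exp(l-H(\gamma l+y))$. Using~(\ref{ends}) and the substitution $\gamma l+y=Q(l+v)$,
\[
\Gamma(\xi)-\gamma=\int_0^1K(e^{-v})\big(Q'(l+v)-\gamma\big)dv .
\]
Take the right-hand side as the definition of $P_h(l)$, for all $l\in\R$. Since $Q$ does not depend on $l$, Lemma~\ref{lemQ} gives the bounds on $P_h^{(j)}$. By~(\ref{sizes}), (\ref{add}) and the Lipschitz property of $\Gamma$,
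\[
|\Gamma(\xi+\eta+\zeta)-\gamma-B(l)-P_h(l)|\le C(h^b+h^ale^{-\beta l}).
\]
Finally, $\gamma+B(l)+P_h(l)\in[0,2\gamma_+]$ for $l_0$ large and $c_0$ small. Truncation therefore does not increase the error on $\Omega$, and the complement of $\Omega$ contributes at most $C/k$. The conclusion follows from~(\ref{stoch}).\CQFD

\noindent{\bf Proof of Theorem~\ref{thone}} $-$ Let $r$ denote the rate~(\ref{usual}) and $\bar h=r^{1/a}$. For $h=\bar h$ and $l=\lfloor\log(1/r)/\beta\rfloor$, {\bf(C)} gives $k\ge cr^{-2}$. Theorem~\ref{thexp} then shows that $T_{\bar h}(l)$ has risk at most $Cr$ over $\cF(a,b,\beta)$.

For the lower bound, consider an estimator based on the radius $h_n$. If $h_n\le\bar h$, compare the reference model with model (II) of Lemma~\ref{lemM} for $b=\infty$, which belongs to $\cF_0(a,b,\beta)$ for every $b$. The sum of the squared Hellinger distances over the window is at most $Cn\bar h^p\delta^{2+1/\beta}$. This is at most $1/4$ for $\delta=cr$, and~(\ref{lecam}) applies.

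Suppose now that $h_n>\bar h$. By {\bf(C)}, $m(\bar h)\ge2m(h')$ for $h'=c\bar h$ with $c$ small. Consider model (I) with $\delta=A(h')^a$. Define a second Pareto model as follows. Choose $m(h')$ design points in $B(t,\bar h)\setminus B(t,h')$, and give them the tail indices which (I) gives to the design points of $B(t,h')$. Set $\gamma=1$ everywhere else. At the chosen points $|\gamma(x)-1|\le\delta\le Ad^a(x,t)$, so this model is in $\cF_0(a,b,\beta)$. Within $B(t,h_n)$, the two lists of tail indices differ by a permutation, so the order statistics have the same distribution. The values of $\gamma(t)$ differ by $\delta$, and the maximal risk is at least $\delta/2\ge cr$.\CQFD

\noindent{\bf Proof of Theorem~\ref{thfin}} $-$ {\it Lower bound.} We compare the reference model with each model of Lemma~\ref{lemM}. Provided $n\delta^{p/a}\to\infty$, the sum of the squared Hellinger distances for (I) is at most $Cn\delta^{2+p/a}$. Provided $n\delta^{p/b}\to\infty$, the sum for (II) is at most
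\[
C\delta^{2+1/\beta}\sum_{j\ge1}e^{1-j}\,m\big((j\delta/A)^{1/b}\big)\le Cn\delta^{2+p/b+1/\beta}.
\]
Apply~(\ref{lecam}) with $\delta=cn^{-1/(2+p/a)}$ and $\delta=cn^{-1/(2+p/b+1/\beta)}$, respectively.

\medskip\noindent{\it Upper bound.} The case $b=a$ is covered by Theorem~\ref{thone}, so let $b>a$. Put $X(l)=G(l)-\gamma(t)-B(l)$. We have $|\nabla_D^JP_h|\le D^J\sup|P_h^{(J)}|$. Hence Theorem~\ref{thexp}, (\ref{rec}) and {\bf(C)} give
\begin{equation}\label{step}
\E|\nabla_{D_l}^{J_l}X(l)|\le(J_lD_l)^{J_l}(Ch_l^a)^{J_l+1}+C2^{J_l}\Big\{(nh_l^pe^{-l})^{-1/2}+h_l^b+l\,h_l^ae^{-\beta(l-J_lD_l)}\Big\},
\end{equation}
provided $h_l^al\le c_0$ and $nh_l^pe^{-l}$ is large enough. This bound also holds for $b=\infty$, and $C$ does not depend on $J_l$ or $D_l$.

Take the parameters of Section~\ref{tunefin}. Then $h_l^al\le r^{a/b}L/\beta\to0$. For real $l\in[0,L/\beta]$, define $\tilde h_l$ by $\tilde h_l^a=re^{(\beta-2\mu)l}$; it increases from $r^{1/a}$ to $r^{1/b}$. By the definition of $M$, the inequality $n\tilde h_l^pe^{-l}\ge r^{-2}$ holds at both ends of the interval. It holds in between, since the logarithm of the left-hand side is affine in $l$. As $h_l\ge\tilde h_l$, we get $nh_l^pe^{-l}\ge r^{-2}$, and~(\ref{step}) applies at every level. Theorem~\ref{thexp} also gives $\E|X(l_0)|\le Cr$.

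For $l\le l^*$, we have $re^{(\beta-\mu)l}\le r^{a/b'}\le r^{a/b}$. Thus $h_l=\tilde h_le^{\mu l/a}$ and $h_l^{b'}\le r$, and~(\ref{step}) yields
\[
\E|X(l)-X(l-1)|\le C\big(h_l^{b'}+re^{-p\mu l/(2a)}+r\,l\,e^{-\mu l}\big).
\]
The first term grows geometrically and stays below $r$, and the other two have sums of order $r$. Hence $\max_{l\le l^*}\E|X(l)|\le Cr$.

For $l>l^*$, we have $JD\le l^*/4$, so that $l-JD\ge l_0$ for large $n$. The first term of~(\ref{step}) is at most $CL^Jr^{a(J+1)/b}=o(r)$, because $a(J+1)>b$. The three terms in braces are at most $r$, $r$ and
\[
l\,re^{-\mu l+\beta JD}\le CLre^{-\mu l^*/2}=o(r).
\]
Consequently,
\[
\E|X(l)|\le Cr+2^J\max_{l_0\le l'\le l-D}\E|X(l')| .
\]
Since $D\asymp L$, a bounded number of iterations gives $\E|X(l_1)|\le Cr$. Finally $|B(l_1)|\le Cr$, which ends the proof.\CQFD

\noindent{\bf Proof of Theorem~\ref{thinf}(i)} $-$ The class is contained in $\cF(a,b,\beta)$ for every finite $b\ge a$, and $M=p/a$ for $b$ large. The upper bound thus follows from Theorem~\ref{thfin}. The lower bound is again given by model (I).\CQFD

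\noindent{\bf Proof of the upper bound in Theorem~\ref{thinf}(ii)} $-$ Take the parameters of Section~\ref{tuneinf}. Since $v_l\ge w$ and $\beta\le a/p$,
\[
h_l^al\le e^{-w}L/\beta\to0,\qquad nh_l^pe^{-l}=r^{-2}e^{(1/\beta-p/a)v_l}\ge r^{-2}.
\]
If $v_l<L/2$, then $l>L/(2\beta)$ and $J_lD_l=2w$, so $l-J_lD_l\ge l_0$ for large $n$. Thus~(\ref{step}) applies.

Its first term is at most $Ce^{-2v_l}\le Cr$ when $v_l\ge L/2$. Otherwise $J_lv_l\ge2w^2\ge2L$, and for large $n$ this term is at most
\[
(2Cwe^{-v_l})^{J_l}\le e^{-J_lv_l/2}\le r .
\]
Since $h_l^ae^{-\beta l}=r$ and $J_lD_l\le2w$, the second term is at most $C4^wr(1+Le^{2\beta w})$. Together with $\E|X(l_0)|\le Cr$, this shows that some $\tau=re^{Cw}$ bounds all the quantities $\E|\nabla_{D_l}^{J_l}X(l)|$. After enlarging $C$, it also bounds $\E|X(l)|$ at the levels with $v_l\ge L/2$, by summing at most $L/\beta$ increments.

As $l$ increases further, the stages are visited in decreasing order of $i$. In stage $i$, each residue class modulo $2^i$ contains at most $w/\beta+1$ levels. Apply Lemma~\ref{lemP} to each class, with $J=2w/2^i$: the stage multiplies the current bound by at most $(C2^i)^{2w/2^i}$. Therefore
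\[
\E|X(l_1)|\le\tau\prod_{i\ge0}(C2^i)^{2w/2^i}\le re^{Cw}.
\]
Since $|B(l_1)|\le Cre^w$ and $w\le C\sqrt{\log n}$, the result follows.\CQFD

\noindent{\bf Proof of the lower bound in Theorem~\ref{thinf}(ii)} $-$ Let $r=n^{-\beta/(2\beta+1)}$ and $S^*=\log(1/r)/\beta$, so that $nr^2e^{-S^*}=1$. Define the constants
\[
\omega=\min(\beta,1)/8,\qquad A_1=2(1+\beta^2)/\beta,\qquad A_2=1+a(A_1+5)/p,
\]
and let $A''$ be given by Lemma~\ref{lemA} for $\omega$ and $A'=A_2+3+\omega A_1$. Let $v=c_*\sqrt{\log n}$, where $c_*>0$ is chosen in Step~4; none of the preceding constants depends on it. Put
\[
\delta=re^v,\qquad S=S^*-A_1v,\qquad h_*^p=e^{-(A_1+5)v},\qquad\varepsilon=e^{-A_2v}=e^{-v}h_*^a .
\]
All inequalities below are for large $n$. We use repeatedly that every power of $\log n$ is $o(e^v)$, and that every power of $e^v$ is $n^{o(1)}$.

\medskip\noindent{\it Step 1: the distribution at $t$.} For $y\ge0$, let $\sigma(y)=\Phi_v(y-S)$ and $H_1(y)=y-\delta y\sigma(y)$. Since $\sup_yy\sigma'(y)\le CS$, we have $H_1'=1+o(1)$ uniformly. Thus $e^{-H_1}$ is a survival function. Let $f_1$ be its density and $Q_1=H_1^{-1}$. With $y=Q_1(s)\ge s$,
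\[
Q_1(s)=\frac s{1-\delta}+R_1(s),\qquad R_1(s)=-\frac{\delta y(1-\sigma(y))}{1-\delta}.
\]
The Chernoff bound $1-\sigma(y)\le e^{\lambda^2v/2-\lambda(y-S)}$, used with $\lambda=\beta$ for $y\le S$ and $\lambda=2\beta$ for $y>S$, gives $y(1-\sigma(y))\le CSe^{2\beta^2v-\beta(y-S)}$. By the choice of $A_1$,
\begin{equation}\label{R1}
|R_1(s)|\le CSe^{-v}e^{-\beta s}\le Ae^{-\beta s}.
\end{equation}
Moreover, $|f_1/f_0-1|\le\delta e^{\delta y}(1+y)(\sigma+\sigma')$ and $\sigma+\sigma'\le2e^{v/2-(S-y)_+}$. Hence
\begin{equation}\label{near}
\cH^2(f_0,f_1)\le\int\frac{(f_1-f_0)^2}{f_0}\le C\delta^2e^vS^2e^{-S}\le e^{(A_1+4)v}/n .
\end{equation}

\medskip\noindent{\it Step 2: a polynomial version.} Let $\Pi(y)=\delta y\,\Pi_v(y-S)$, whose degree is at most $J=\lceil A''v\rceil$, and let
\[
\Delta(y)=1+\Pi(y)-e^{\delta y\sigma(y)}=\delta y\big(\Pi_v(y-S)-\sigma(y)\big)+\big(1+\delta y\sigma(y)-e^{\delta y\sigma(y)}\big).
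\]
By Lemma~\ref{lemA},
\[
|\Delta(y)|+|\Delta'(y)|\le\delta(1+y)e^{-A'v+\omega|y-S|}+2\delta^2(1+y)^2e^{\delta y}.
\]
We have $1+y\le e^{v+\omega|y-S^*|}$ and $|y-S|\le|y-S^*|+A_1v$, so the first term is at most $e^{-v}\varepsilon re^{2\omega|y-S^*|}$. The second is at most $r^2e^{3v}e^{2\omega|y-S^*|}$. Therefore
\begin{equation}\label{Delta}
|\Delta(y)|+|\Delta'(y)|\le\varepsilon r\,e^{2\omega|y-S^*|},\qquad y\ge0 .
\end{equation}
Since $2\omega\le\beta/4$ and $r=e^{-\beta S^*}$, the right-hand side is at most $C\varepsilon e^{-\beta y}$ on $[0,S^*+1]$, and at most $\varepsilon r^{3/4}$ on $[0,1]$. In particular, $\sup_{[0,1]}|\Pi|\le r^{3/4}$.

Fix a $C^1$ function $\psi:\R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Define $H_2$ by
\[
e^{-H_2(y)}=e^{-H_1(y)}+e^{-y}\Delta(y)\psi(y-S^*).
\]
Then $H_2(0)=0$, $H_2'=1+o(1)$ uniformly, and $|H_2(y)-H_1(y)|\le C\varepsilon e^{-\beta y}$. So $e^{-H_2}$ is a survival function, and its density satisfies $f_2\ge f_0/2$. Evaluating $H_2-H_1$ at $Q_1(s)\ge s$, we see that $Q_2=H_2^{-1}$ satisfies
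\begin{equation}\label{Q2}
|Q_2(s)-Q_1(s)|\le C\varepsilon e^{-\beta s}.
\end{equation}
Furthermore, $e^{-y}(1+\Pi(y))-e^{-H_2(y)}=e^{-y}\Delta(y)(1-\psi(y-S^*))$, which vanishes for $y\le S^*$. By~(\ref{Delta}) and $4\omega\le1/2$, with $f_\Pi$ as in Lemma~\ref{lemN},
\begin{equation}\label{far}
\int\frac{(f_\Pi-f_2)^2}{f_2}\le C\varepsilon^2r^2\int_{S^*}^\infty e^{4\omega(y-S^*)-y}dy\le C\varepsilon^2/n .
\end{equation}

\medskip\noindent{\it Step 3: the two priors.} Call a design point \emph{far} if its distance to $t$ exceeds $h_*$. Let $\nu_0$ and $\nu_1$ be densities on $[1-\varepsilon,1+\varepsilon]$, specified in Step~4. Under prior $j$, independent variables $\theta_i$ with density $\nu_j$ are attached to the far design points, and the model is given by
\[
\begin{array}{c|c|c}
&\mbox{far design point }x_i&\mbox{any other }x\in E\\ \hline
\mbox{prior }0&q_{x_i}(s)=s/\theta_i&q_x(s)=s\\
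\mbox{prior }1&q_{x_i}(s)=Q_2(s)/\theta_i&q_x(s)=Q_1(s)
\end{array}
\]
The values of $\gamma(t)$ are $1$ and $1/(1-\delta)$, which differ by at least $\delta$.

Let us check that both priors are carried by $\cF(a,\infty,\beta)$, with $\kappa=0$. At a far point, $|\gamma(x_i)-\gamma(t)|\le C\varepsilon$, and $C\varepsilon\le Ah_*^a\le Ad^a(x_i,t)$. This gives {\bf(A.1)}. Under prior 0, $R=0$. Under prior 1, {\bf(A.2)} is~(\ref{R1}), and at a far point
\[
R(e^s,x_i)=\big(R_1(s)+Q_2(s)-Q_1(s)\big)/\theta_i .
\]
By~(\ref{R1}) and~(\ref{Q2}), this differs from $R_1(s)$ by at most $C\varepsilon e^{-\beta s}$, which gives {\bf(A.3)}.

\medskip\noindent{\it Step 4: the priors cannot be distinguished.} We have
\[
e^2(8eJ^3/\varepsilon)^J\le\exp\big((A_2+1)(A''+1)c_*^2\log n\big),
\]
and we fix $c_*$ so small that this is at most $r^{-1/4}$. Lemma~\ref{lemN} then applies with $\varrho=r^{1/2}$ and provides $\nu_0$ and $\nu_1$. Since $2^Jr^{1/2}\le r^{1/4}$ and $J\to\infty$, its bound is $o(1/n)$.

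Under each prior, the variables $\log Y_i$ are independent. By~(\ref{near}) and {\bf(C)}, the design points of $B(t,h_*)$ contribute at most $c_Dh_*^pe^{(A_1+4)v}=c_De^{-v}$ to the sum in~(\ref{lecam}). At a far point, the marginal densities are $g_0=\nu_0\star f_0$ and $g_1=\nu_1\star f_2$. Let $g=\nu_1\star f_\Pi$. Comparing both $\sqrt{g_0}$ and $\sqrt{g_1}$ with $\sqrt{g_+}$,
\[
\cH^2(g_0,g_1)\le2\int\frac{(g-g_1)^2}{g_1}+2\int|g-g_0| .
\]
By the Cauchy--Schwarz inequality, $(g-g_1)^2/g_1\le\nu_1\star\{(f_\Pi-f_2)^2/f_2\}$. The first integral is thus at most $C\varepsilon^2/n$, by~(\ref{far}). The second is $o(1/n)$ by Lemma~\ref{lemN}. The whole sum in~(\ref{lecam}) therefore tends to zero, and
\[
\cR_n(\cF(a,\infty,\beta))\ge\delta/4=\tfrac14\,n^{-\beta/(2\beta+1)}e^{c_*\sqrt{\log n}},
\]
which proves the lower bound with any $c<c_*$.\CQFD

\end{document}
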